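\documentclass[a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\ax}[1]{\textup{\textbf{(#1)}}}
\newcommand{\eps}{\varepsilon}

\title{Shared Information beyond Shannon -- Common Knowledge and Coincidence
in Nonnegative Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Can information be split into nonnegative parts in such a way that independent
variables share none of them? For Shannon's mutual information this is known to
be impossible. Would any other way of measuring information do better?

We study finite random variables and measures of shared information that depend
only on the joint distribution, up to renaming of values. The main theorem
applies to all such measures without a target that are nonnegative, symmetric
and monotone and obey a pigeonhole inequality implied by local positivity.
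Whatever some variables share is also shared, up to an arbitrarily small error,
by an outsider who receives only their common knowledge and independent noise.

We use this to determine all strongly symmetric, locally positive decompositions
of all information measures with the data processing property. They are weighted
counts of common variables. We also show that no nonzero continuous information
measure with this property has a locally positive decomposition for four sources
with the independent identity property. Without a target the number four is
optimal: the squared entropy of three variables has such a decomposition.

Finally, every continuous, locally positive measure without a target that
vanishes on constants is a limit of positive combinations of probabilities of
shared knowledge. This yields a lower bound, with optimal exponent, on what
independent bit strings share.
\end{abstract}

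\section{Introduction}

When several components of a system are observed, one would like to know which
information is available from each of them and which is available only from
certain groups. The picture behind this question is a Venn diagram, in which
every variable occupies a region and shared information is an overlap. Williams
and Beer~\cite{WB} turned the picture into the \emph{partial information (PI)
decomposition}. Two demands on it are hard to give up. The parts should have
nonnegative size, and independent variables should not overlap.

For Shannon's measure these demands conflict. Bertschinger, Rauh, Olbrich and
Jost~\cite{BROJ} showed that a nonnegative decomposition cannot treat the target
and the sources symmetrically. Rauh et al.~\cite{Rauh} showed that it cannot have
the identity property of~\cite{HSP}, and Matthias et al.~\cite{Matthias} that it
cannot even have the independent identity property of~\cite{Ince}. Further
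obstructions appear in~\cite{Gutknecht,Lyu}; see~\cite{Liardi} for a survey.

The first three of these results rest on one example. Two independent bits and
their XOR are pairwise independent, but together they carry only two bits, and
$1+1+1>2$. This computation depends on the unit. If information is measured by
the $\chi^2$-divergence, then each bit has size one and the whole system has size
three, so the contradiction disappears. One may therefore hope that Shannon's
logarithm is to blame. Nonnegative decompositions of other information measures
have been constructed~\cite{Ellerman,Mages}, but in them independent variables
still overlap. One may also blame the rules of set
theory~\cite{Kolchinsky,Lyu,SF}. Indeed, three lines in a plane model the XOR
example perfectly well.

In this paper we examine both possibilities, for all information measures at
once. The answer is expressed by two notions from game theory. An event is
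\emph{shared knowledge} if every agent knows it. It is \emph{common knowledge} if,
in addition, every agent knows that every agent knows it, and so
on~\cite{Aumann}. Bertschinger et al.~\cite{BROJ} observed that independent agents
can have the former but not the latter. They suggested that the identity property
belongs with common knowledge, and they asked how the difference between the two
notions can be expressed in information theory. We show that both notions can be
derived from the properties of a nonnegative decomposition.

Section~\ref{sec:props} lists these properties, and Section~\ref{sec:games}
constructs one family of examples from each notion. Section~\ref{sec:main}
contains the main theorem: for a measure without a target that obeys a pigeonhole
inequality, all shared information is accounted for by common knowledge and
independent noise. The inequality holds for sets and also for subspaces. In
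Section~\ref{sec:symmetry} we classify the strongly symmetric, locally positive
decompositions of arbitrary information measures with the data processing
property. In Section~\ref{sec:four} we prove that no nonzero continuous measure
of this kind escapes the conflict above for four sources. For three variables
without a target, a change of unit does resolve it. In
Section~\ref{sec:continuous} we show that continuous, locally positive measures
without a target are built from shared knowledge.

Our main technical precedent lies outside the PI literature. Romashchenko
\cite{Rom} and Makarychev and Makarychev~\cite{MM} used iterated conditional
independence to bound the entropy of common variables. We borrow from their
constructions, and we indicate where. The new point is that boundedness and the
pigeonhole inequality can take the place of all Shannon inequalities.

\section{Natural Properties for Arbitrary Information Measures}
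\label{sec:props}

All random variables take finitely many values, and we enlarge the probability
space whenever this is convenient. We write $XY$ for the pair $(X,Y)$, and
$X\preceq Y$ if $X$ is almost surely a function of~$Y$. Variables that are
functions of each other are identified. We say that $V$ \emph{screens} $X$ from
$Y$ if $X$ and $Y$ are conditionally independent given~$V$. By \emph{noise} we
mean a variable that is independent of all variables introduced before it. Every
channel with input $X$ can be realized as $F(X)$, where the random function $F$ is
noise: draw the values $F(x)$ independently from the rows of the channel.

The \emph{meet} $X_1\wedge\dots\wedge X_k$ is the finest variable that is a
function of each~$X_i$. To construct it, link two values of $(X_1,\dots,X_k)$ of
positive probability if they agree in some coordinate, and take connected
components. The meet is the common variable of G\'acs and K\"orner~\cite{GK}, and
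it describes what is common knowledge among agents who observe
the~$X_i$~\cite{Aumann}.

Throughout, all measures take finite real values and depend only on the joint
distribution of their arguments. They do not change when values are renamed or
values of probability zero are added. \emph{Continuous} means continuous on the
closed probability simplex of each fixed alphabet.

We begin with measures $J(X_1;\dots;X_k)$, $k\ge1$, that have no target. They
correspond to the case, mostly considered in~\cite{BROJ}, in which the target is
the whole system. The letters $\alpha,\beta$ denote lists of variables. We call
$J$ a \emph{sharing function} if it has the following properties from~\cite{WB}:
\begin{itemize}
\item[\ax{GP}] $J\ge0$. \hfill\emph{(global positivity)}
\item[\ax{S$_0$}] $J$ is symmetric in its arguments. \hfill\emph{(weak symmetry)}
\item[\ax{M}] $J(\alpha;X)\le J(\alpha)$, with equality if some entry of $\alpha$
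is a function of~$X$.

\hfill\emph{(monotonicity)}
\end{itemize}
A sharing function increases in each argument, because $X\preceq X'$ implies
$J(\alpha;X)=J(\alpha;X;X')\le J(\alpha;X')$. We do not prescribe the values
$J(X)$.

Write $X_A=(X_i)_{i\in A}$. The Venn diagram is the following property:
\begin{itemize}
\item[\ax{LP$_n$}] For any $X_1,\dots,X_n$ there are subsets $E_A$ of a space with
a finite measure $\mu$, indexed by the nonempty $A\subseteq\{1,\dots,n\}$ and
increasing in $A$, such that
$J(X_{A_1};\dots;X_{A_k})=\mu(E_{A_1}\cap\dots\cap E_{A_k})$ for all
$A_1,\dots,A_k$.

\hfill\emph{(local positivity)}
\end{itemize}
We write \ax{LP} if this holds for all $n$. It is equivalent to the usual
requirement that the M\"obius inverse of $J$ on the PI lattice be nonnegative. In
one direction, take the nodes of the lattice as points, the PI terms as their
masses, and the nodes below $\{A\}$ as $E_A$. In the other direction, the PI terms
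are the masses of the regions of the diagram. We also write $E_X$ for the set of a
variable~$X$.

Several of our results need only the following consequence, in which $\alpha$ may
be empty:
\begin{itemize}
\item[\ax{P}] $J(\alpha;X)+J(\alpha;Y)\le J(\alpha;X;Y)+J(\alpha;XY)$.
\hfill\emph{(pigeonhole)}
\end{itemize}
It says that two parts which are too large to fit into the whole must overlap.
Property \ax{P} makes no reference to the PI lattice. It also holds if the $E_X$
are subspaces that increase with $X$, and $J$ is the dimension of their
intersection.

Property \ax{LP$_n$} implies \ax{GP}, \ax{S$_0$}, \ax{M} and \ax{P} for lists with
at most $n$ entries. For the equality in \ax{M}, note that if $X\preceq Y$, then
$E_{XY}$ contains $E_X$ and $E_Y$ and has the same mass as $E_Y$. Hence
$E_X\subseteq E_Y$ up to a null set.

Now we add a target $S$. An \emph{information measure} is a function
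$D(S:X)\ge0$ that vanishes if one argument is constant and that satisfies
\begin{itemize}
\item[\ax{DP}] $D(S':X')\le D(S:X)$ for every Markov chain $S'-S-X-X'$.

\hfill\emph{(data processing)}
\end{itemize}
Examples are the mutual information, the finite-valued $f$-informations, Sibson's
R\'enyi informations and the maximal correlation. Put $h(X)=D(X:X)$. By \ax{DP},
we have $D(S:X)\le h(V)$ whenever $V$ screens $S$ from $X$, and $D(S:X)=h(X)$ if
$X\preceq S$. Adding noise to an argument does not change~$D$.

For a measure $I_\cap(S:X_1;\dots;X_k)$, the properties above are read with a
fixed $S$ in front of every list. We also consider the properties
from~\cite{WB,BROJ,HSP,Ince}, with $D$ in place of the mutual information:
\begin{itemize}
\item[\ax{I$_D$}] $I_\cap(S:X)=D(S:X)$. \hfill\emph{(self-redundancy)}
\item[\ax{S$_1$}] $I_\cap$ is symmetric in all arguments, including $S$.
\hfill\emph{(strong symmetry)}
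\item[\ax{LM}] $I_\cap(S:\alpha)\le I_\cap(SS':\alpha)$.
\hfill\emph{(left monotonicity)}
\item[\ax{Id}] $I_\cap(XY:X;Y)=D(X:Y)$. \hfill\emph{(identity)}
\item[\ax{IId}] $I_\cap(XY:X;Y)=0$ for independent $X,Y$.
\hfill\emph{(independent identity)}
\end{itemize}

\section{Two Constructions from Game Theory}
\label{sec:games}

The first construction counts common knowledge. Let $w(Z)\ge0$ depend only on the
distribution of $Z$, up to renaming, and put
\begin{equation}\label{eq:Jw}
J_w(X_1;\dots;X_k)=\sum_{Z\preceq X_1\wedge\dots\wedge X_k}w(Z).
\end{equation}
Such sums always run over the nonconstant variables $Z$, considered as partitions.
This function satisfies \ax{LP}, with the variables $Z$ as points and
$E_X=\{Z:Z\preceq X\}$. It vanishes on independent pairs. For example, if $w$ is
one on binary variables and zero otherwise, then $J_w$ is the number of yes/no
questions whose answer is common knowledge. In the XOR example each bit has size
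one and the whole system has size seven.

The second construction measures shared knowledge. Draw $N$ independent states
$\omega_1,\dots,\omega_N$ of the world, and let agent $i$ observe
$X_i(\omega_1),\dots,X_i(\omega_N)$. The agent \emph{excludes} a permutation
$\sigma$ of $\{1,\dots,N\}$ if $X_i(\omega_{\sigma(j)})\ne X_i(\omega_j)$ for
some~$j$. In this case the agent knows that the true sequence of states is not the
shuffled one. For a nonempty set $\Sigma$ of permutations, put
\begin{equation}\label{eq:K}
K_\Sigma(X_1;\dots;X_k)=\Pr\big(\text{every agent excludes every }
\sigma\in\Sigma\big).
\end{equation}
This function is a polynomial in the joint distribution. It satisfies \ax{LP},
where $E_X$ is the event that an observer of $X$ excludes all of $\Sigma$. Here
independent variables have \emph{independent} sets rather than disjoint ones. They
overlap by coincidence.

For $N=2$ and a single transposition, $K_\Sigma(X)$ is the logical
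entropy~\cite{Ellerman}. If $\Sigma_n$ consists of the transpositions $(1\,j)$ with
$2\le j\le n+1$, then the series for the logarithm gives
\[
\frac1{\ln2}\sum_{n\ge1}\frac{K_{\Sigma_n}(X_1;\dots;X_k)}{n}
=-\mathbb E\log_2\Pr\big(X_i(\omega_2)=X_i(\omega_1)\text{ for some }i
\;\big|\;\omega_1\big).
\]
This is the shared exclusion measure of~\cite{Makkeh} with the whole system as
target. It decomposes the Shannon entropy, and it assigns to two independent
uniform bits the value $\log_2(4/3)$ suggested in~\cite{BROJ}.

\section{Common Knowledge and Noise}
\label{sec:main}

In the first construction, what the agents share is held by anyone who knows their
meet. In the second, it can be held by a stranger who observes something unrelated.
The main theorem says that these two sources of overlap account for everything. It
assumes neither continuity nor any normalization.

\begin{theorem}\label{thm:main}
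Let $J$ be a sharing function that satisfies \ax{P}. Let $X_1,\dots,X_k$ be random
variables with meet $C$. Then
\[
\sup_R J(X_1;\dots;X_k;CR)=J(X_1;\dots;X_k),
\]
where $R$ ranges over the variables that are independent of $(X_1,\dots,X_k)$.
\end{theorem}

For a nonempty list $\alpha$, let
\[
u(\alpha\setminus V)=J(\alpha)-J(\alpha;V)\ge0
\]
be the amount of shared information that $V$ misses. It decreases when $V$ is
refined. Since $J(\alpha;XV)\le J(\alpha)$, property \ax{P} gives
\begin{equation}\label{eq:drop}
u(\alpha;X\setminus V)\le u(\alpha\setminus V).
\end{equation}
Moreover, $u(\alpha\setminus U)$ is at most
\[
J(\alpha)-J(\alpha;V;V';U)
=u(\alpha\setminus V)+u(\alpha;V\setminus V')+u(\alpha;V;V'\setminus U).
\]
Applying~\eqref{eq:drop} repeatedly to the last two terms, we obtain
\begin{equation}\label{eq:cut}
u(\alpha\setminus U)\le
u(\alpha\setminus V)+u(\alpha\setminus V')+u(V;V'\setminus U).
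\end{equation}

So far, nothing connects $J$ with conditional independence. The next lemma creates
this connection. It uses conditionally independent copies, as in the proofs of
non-Shannon inequalities~\cite{ZY}, together with a recurrence argument.

\begin{lemma}\label{lem:screen}
Suppose that $J$ satisfies \ax{GP}, \ax{S$_0$}, \ax{M} and \ax{P} for lists with at
most four entries. If $U$ screens $V$ from $V'$, then for every $\eps>0$ there is
noise $R$ with $u(V;V'\setminus UR)<\eps$.
\end{lemma}
\begin{proof}
Let $F_1,F_2,\dots$ be independent random functions, independent of all other
variables, each of which realizes the channel $p(V|U)$. Put $V_j=F_j(U)$ and
$W_m=(V_1,\dots,V_m)$. Since $U$ screens $V$ from $V'$, the variables
$V,V_1,V_2,\dots$ are independent and identically distributed given $UV'$. Hence
$(V',VW_m)$ has the same distribution as $(V',W_{m+1})$.

The numbers $a_m=J(V';W_m)$ increase and are bounded by $J(V')$, so
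$a_{m+1}-a_m\to0$. Property \ax{P} with $\alpha=V'$ gives
\[
J(V';V)+a_m\le J(V';V;W_m)+a_{m+1}.
\]
Thus $u(V;V'\setminus W_m)<\eps$ for large $m$. Take $R=(F_1,\dots,F_m)$ and note
that $W_m\preceq UR$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $\alpha$ be the list $X_1;\dots;X_k$. Let $T=(X_1,\dots,X_k)$ have distribution
$p$ and support $\mathcal T$. Say that a variable $V$ \emph{covers} if
$\inf_R u(\alpha\setminus VR)=0$, where $R$ ranges over noise. This depends only on
the channel $p(V|T)$, so we also say that the channel covers. We have to show that
$C$ covers. There are three rules.
\begin{itemize}
\item[(A)] Each $X_i$ covers.
\item[(B)] If $V$ covers and $p(V|T)$ is a garbling of $p(W|T)$, then $W$ covers.
\item[(C)] If $V$ and $V'$ cover and $U$ screens $V$ from $V'$, then $U$ covers.
\end{itemize}
Rule (A) follows from \ax{M}. For (B), we may assume that $V=F(W)$ with noise $F$,
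and then $VR\preceq WFR$. For (C), choose noise $R$ and then noise $R'$ such that
$u(\alpha\setminus VR)<\eps$ and $u(\alpha\setminus V'R')<\eps$. The variable $U$
still screens $VR$ from $V'R'$. Lemma~\ref{lem:screen} gives noise $R''$ with
$u(VR;V'R'\setminus UR'')<\eps$, and~\eqref{eq:cut} gives
$u(\alpha\setminus UR'')<3\eps$.

The rest of the proof uses only these rules. For nonnegative vectors
$\nu_1,\dots,\nu_r$ on $\mathcal T$ with $\sum_j\nu_j\le p$, let
$[\nu_1,\dots,\nu_r]$ be the following erasure channel. Its output $V$ is a new
symbol $e_j$ with $\Pr(T=t,V=e_j)=\nu_j(t)$, and otherwise $V=T$.

\emph{Step 1: If $[\nu_1,\dots,\nu_r]$ covers, then it still covers after the
vectors are decreased.} The old channel is obtained from the new one by erasing
some of the revealed values, so (B) applies.

\emph{Step 2: If $L$ and $L'$ are lists of vectors with total sum at most $p$, and
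if $[L]$ and $[L']$ cover, then $[L,L']$ covers.} Let $U$ be the output of
$[L,L']$. Put $V=U$ if $U$ is an erasure symbol of $L$, and $V=T$ otherwise. Define
$V'$ in the same way from $L'$. Then $V$ and $V'$ have the channels $[L]$ and
$[L']$. Given any value of $U$, at least one of them is constant. So (C) applies.

Call a nonempty set $K\subseteq\mathcal T$ \emph{erasable} if $[\delta1_K]$ covers
for some $\delta>0$. By Step~1, every sufficiently small vector supported in $K$
then gives a covering channel. Each cell $\{t\in\mathcal T:t_i=x\}$ of a variable
$X_i$ is erasable by (A) and (B), because $X_i$ is a function of the output of the
corresponding channel.

\emph{Step 3: If $K_1$ and $K_2$ are erasable and contain a common point $t_0$,
then $K_1\cup K_2$ is erasable.} Let $\pi_j$ be the uniform distribution on $K_j$,
and put $\nu_j=\delta(\pi_j+1_{\{t_0\}})$. For small $\delta$ the channel
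$[\nu_1,\nu_2]$ covers, by Steps 1 and~2. Define $V$ and $V'$ by
\begin{align*}
\Pr(T=t,\ V=V'=e_j)&=\delta\pi_j(t)\qquad(j=1,2),\\
\Pr(T=t_0,\ V=e_1,\ V'=e_2)&=\Pr(T=t_0,\ V=e_2,\ V'=e_1)=\delta,
\end{align*}
and by $V=V'=T$ otherwise. Both have the channel $[\nu_1,\nu_2]$. Let $U$ be a
single symbol $e$ if $V\in\{e_1,e_2\}$, and $U=T$ otherwise. Given $U=e$, the pair
$(V,V')$ is uniform on $\{e_1,e_2\}^2$. Given any other value, it is constant.
Hence $U$ screens $V$ from $V'$, and $U$ covers by~(C). Its channel is
$[\nu_1+\nu_2]$, and $\nu_1+\nu_2$ has support $K_1\cup K_2$. Now apply Step~1.

\emph{Step 4: $C$ covers.} Each cell $K$ of $C$ is a union of cells of the $X_i$,
and these can be ordered so that each meets the union of the previous ones. By
Step~3, $K$ is erasable. Choose $N$ so large that $[p1_K/N]$ covers for every cell
$K$ of $C$. List each vector $p1_K/N$ exactly $N$ times. The total is $p$, and the
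resulting channel covers by Step~2. It outputs $C$ together with an independent
uniform label, so it is a garbling of $C$. By (B), $C$ covers.\qed
\end{proof}

The use of a small mass at a common point in Step~3 is adapted
from~\cite[Lemma~11]{MM}. If the given distribution is rational, then all auxiliary
distributions in both proofs can be chosen rational. Hence Lemma~\ref{lem:screen}
and Theorem~\ref{thm:main} also hold for functions that are defined only on
rational distributions. We will need this in Section~\ref{sec:four}.

\begin{corollary}\label{cor:zero}
Let $J$ be a sharing function that satisfies \ax{P} and vanishes on independent
pairs. Then $J(X_1;\dots;X_k)=0$ whenever $X_1\wedge\dots\wedge X_k$ is constant.
\end{corollary}
\begin{proof}
We have $J(X_1;\dots;X_k;R)\le J(X_1;R)=0$ for all noise $R$.\qed
\end{proof}

Thus, if independent variables share nothing, then neither do a bit and a copy of
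it that is wrong once in a million times. In general, the two kinds of overlap can
be separated.

\begin{corollary}\label{cor:split}
Let $J$ satisfy \ax{LP}. Put $J_0(\alpha)=\sup_RJ(\alpha;R)$, where $R$ ranges over
noise, and $J_1=J-J_0$. Then $J_0$ and $J_1$ satisfy \ax{LP}, and $J_1$ vanishes on
every list with constant meet.
\end{corollary}
\begin{proof}
Fix $X_1,\dots,X_n$. Since noise variables can be joined, there is one sequence
$R_m$ along which the finitely many suprema are all approached. Restrict a diagram
for $X_1,\dots,X_n,R_m$ to the set $E_{R_m}$, or to its complement. The mass of each
region is a linear combination of masses of intersections, and so it converges.
The limits are diagrams for $J_0$ and $J_1$. The last claim is
Theorem~\ref{thm:main}.\qed
\end{proof}

\section{Strong Symmetry and the Identity Property}
\label{sec:symmetry}

Theorem~1 of~\cite{BROJ} says that the mutual information has no strongly
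symmetric, locally positive decomposition. We can now find all information measures
that have one.

\begin{theorem}\label{thm:class}
Let $D$ be an information measure, $h(X)=D(X:X)$, and let $I_\cap$ satisfy \ax{GP},
\ax{S$_0$}, \ax{M} and \ax{I$_D$}.
\begin{enumerate}
\item[(a)] If $I_\cap$ satisfies \ax{P}, then the following are equivalent:
\begin{itemize}
\item[(i)] \ax{S$_1$} holds;
\item[(ii)] \ax{LM} and \ax{Id} hold;
\item[(iii)] $I_\cap(S:X_1;\dots;X_k)=h(S\wedge X_1\wedge\dots\wedge X_k)$ for all
arguments.
\end{itemize}
\item[(b)] If $I_\cap$ satisfies \ax{LP} and \ax{S$_1$}, then there is a unique
$w\ge0$ with
\[
I_\cap(S:X_1;\dots;X_k)=\sum_{Z\preceq S\wedge X_1\wedge\dots\wedge X_k}w(Z).
\]
Conversely, every $w\ge0$ as in~\eqref{eq:Jw} gives a strongly symmetric, locally
positive decomposition of an information measure.
\item[(c)] If $I_\cap$ satisfies \ax{LP$_3$} together with (i) or (ii), then
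$D(S:X)=h(S\wedge X)$.
\end{enumerate}
\end{theorem}

For part (c) we use a result of Makarychev and Makarychev. Call a sequence
$(X_0,Y_0),\dots,(X_m,Y_m)$ a \emph{screening chain} if both $X_{j+1}$ and
$Y_{j+1}$ screen $X_j$ from $Y_j$ for every $j<m$, and if $X_m$ and $Y_m$ are
independent. This notion is due to Romashchenko~\cite{Rom}. By
\cite[Theorem~2]{MM}, every pair with constant meet is, in distribution, the first
pair of a screening chain.

\begin{proof}
Clearly (iii) implies (i). Also, (i) implies (ii) without any use of \ax{P}. Indeed,
the target can be exchanged with a source, in which $I_\cap$ increases, and
$I_\cap(XY:X;Y)=I_\cap(X:Y;XY)=D(X:Y)$.

Assume (ii), and put $J(\alpha)=\sup_SI_\cap(S:\alpha)$, where $S$ ranges over all
variables that are jointly distributed with $\alpha$. This is finite, since
$I_\cap(S:X_1;\beta)\le D(S:X_1)\le h(X_1)$. By \ax{LM}, finitely many such suprema
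can be approached with a common target, namely the join of the individual ones. So
$J$ is a sharing function, and it inherits \ax{P} if $I_\cap$ has this property.
Any target for $X$ and $Y$ can be realized as $S=F(X,Y)$ with noise $F$. Therefore
\[
I_\cap(S:X;Y)\le I_\cap(XYF:X;YF)=D(X:YF)=D(X:Y).
\]
Equality holds for $S=XY$, and so
\begin{equation}\label{eq:JD}
J(X;Y)=D(X:Y).
\end{equation}
In particular, $D$ is symmetric.

(a) It remains to derive (iii). Let $\alpha$ be the list $X_1;\dots;X_k$, with
meet~$C$. For all noise $R$ we have
\[
J(\alpha;CR)\le J(X_1;CR)=D(X_1:CR)=h(C).
\]
Theorem~\ref{thm:main} gives $J(\alpha)\le h(C)$, and monotonicity gives
$J(\alpha)\ge J(C;C)=h(C)$. Hence $J(\alpha)=h(C)$. By~\eqref{eq:JD},
$D(S:X)=h(S\wedge X)$ for all $S$ and~$X$.

Now fix a target $S$ and put $Z_i=S\wedge X_i$. Inequality~\eqref{eq:drop} also
holds for $I_\cap(S:\cdot)$, and so for any list $\beta$,
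\[
0\le I_\cap(S:X_i;\beta)-I_\cap(S:Z_i;\beta)\le D(S:X_i)-D(S:Z_i)=0.
\]
We may thus replace each $X_i$ by $Z_i$, which gives
$I_\cap(S:\alpha)\le J(Z_1;\dots;Z_k)=h(S\wedge C)$. On the other hand,
$I_\cap(S:\alpha)\ge I_\cap(S:C)=h(S\wedge C)$.

(b) The equations $h(X)=\sum_{Z\preceq X}w(Z)$ determine $w$ recursively, and $w(X)$
depends only on the distribution of $X$. By (a), $I_\cap$ has the stated form. To
see that $w(X)\ge0$, take $S=X$ and use all $Z\preceq X$ as sources. Consider the
region inside $E_X$ and outside all the other $E_Z$. By inclusion and exclusion, its
mass is a fixed linear combination of values of $I_\cap$. The diagram
for~\eqref{eq:Jw}, with possibly signed weights $w$, produces the same values, and
there the region is the single point $X$. So its mass is $w(X)$, and $w(X)\ge0$.

Conversely, let $w\ge0$. The diagram for~\eqref{eq:Jw}, restricted to the points
$Z\preceq S$, shows \ax{LP}, and \ax{S$_1$} is obvious. For \ax{DP}, let
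$S'-S-X-X'$ be a Markov chain and $Z\preceq S'\wedge X'$. Both $S$ and $X$ screen
$Z$ from itself, so $Z\preceq S\wedge X$.

(c) Suppose that $V$ and $V'$ both screen $X$ from $Y$. Take the diagram with
target $Y$ and sources $X,V,V'$. By \ax{DP}, $D(Y:XV)=D(Y:V)$, so that
$E_X\subseteq E_V$ up to a null set. Likewise $E_X\subseteq E_{V'}$.
With~\eqref{eq:JD} we obtain
\begin{equation}\label{eq:step}
D(X:Y)\le I_\cap(Y:V;V')\le D(V:V').
\end{equation}
Now let $X,Y$ be arbitrary, with meet $C$. Given each value of $C$, the pair has
constant meet, and so it starts a screening chain. Append constants to give these
chains a common length $m$. Then~\eqref{eq:step} applies to consecutive pairs
$(X_jC,Y_jC)$. Since $C$ screens $X_mC$ from $Y_mC$, we get $D(X:Y)\le h(C)$. The
reverse inequality follows from \ax{DP}.\qed
\end{proof}

Part (c) contains Theorem~1 of~\cite{BROJ}. It also excludes every information
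measure that is positive on some pair with full support. The number three cannot be
lowered: the minimum of the mutual informations of all pairs among
$S,X_1,\dots,X_k$ satisfies \ax{S$_1$}, \ax{M} and \ax{LP$_2$} (compare~\cite{Rosas}).
Part (a) shows that passing from sets to subspaces does not help. Part (b) shows
that the properties are consistent nevertheless.

Measuring shared information through the meet was proposed in~\cite{Griffith}.
Theorem~\ref{thm:class} shows that, under its hypotheses, there is no other choice.

\section{The Cases of Three and Four Variables}
\label{sec:four}

We now drop strong symmetry and left monotonicity. We keep only the demand that
independent variables share nothing about their own joint outcome.

\begin{theorem}\label{thm:nogo}
\begin{enumerate}
\item[(a)] Let $J$ satisfy \ax{LP$_4$} and vanish on independent pairs. If
$h(X)=J(X)$ is continuous, then $h=0$.
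\item[(b)] Let $D$ be an information measure, and let $I_\cap$ satisfy \ax{I$_D$},
\ax{LP$_4$} and \ax{IId}. If $h(X)=D(X:X)$ is continuous, then $D=0$.
\item[(c)] Let $D$ be an information measure, and let $I_\cap$ satisfy \ax{I$_D$},
\ax{LP} and \ax{IId}. Then every $X$ with rational probabilities satisfies
$h(X)\ge\sum_Zh(Z)$, where $Z$ runs over the binary partitions $Z\preceq X$.
\end{enumerate}
In (a) and (b), property \ax{LP$_4$} may be replaced by \ax{GP}, \ax{S$_0$}, \ax{M}
and \ax{P}.
\end{theorem}
\begin{proof}
(a) We use only \ax{GP}, \ax{S$_0$}, \ax{M} and \ax{P} for lists with at most four
entries, and we evaluate $J$ only on rational distributions.

Suppose that $V$ and $V'$ both screen $X$ from $Y$. By Lemma~\ref{lem:screen} we can
choose noise $R$ and then noise $R'$ such that $u(X;Y\setminus VR)$ and
$u(X;Y\setminus V'R')$ are less than $\eps$. By~\eqref{eq:drop},
\[
J(X;Y)<J(X;Y;VR;V'R')+2\eps\le J(VR;V'R')+2\eps.
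\]
A variable that screens $V$ from $V'$ also screens $VR$ from $V'R'$, provided that
the noise is chosen independent of it as well. We can therefore repeat this step
along a rational screening chain. The last pair is independent, also after noise is
added, so $J(X_0;Y_0)\le2m\eps$. Thus $J(X_0;Y_0)=0$.

We use the explicit chain from~\cite[Lemma~2]{MM}. Let $V,V'$ be uniform bits that
differ with probability $q$. If $V=V'$, put $X=Y=V$. Otherwise, let $(X,Y)$ take
each of the values $00,11$ with probability $q/4$, and each of the values $01,10$
with probability $1/2-q/4$. Given $V$, the bits $X$ and $Y$ are independent, and
each differs from $V$ with probability $q/2$. The same holds for $V'$. Moreover, $X$
and $Y$ are uniform and differ with probability $q(1-q/2)$. Starting from $q=1/2$
and iterating, we obtain rational screening chains whose first pairs differ with
arbitrarily small probability.

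Take $\ell$ independent copies of such a chain. Its first pair consists of a uniform
string $X\in\{0,1\}^\ell$ and a noisy copy $Y$, and $J(X;Y)=0$. Property \ax{P} with
empty $\alpha$ gives
\[
2h(X)=h(X)+h(Y)\le h(XY).
\]
As the error probability tends to zero, $h(XY)$ tends to $h(X)$ by continuity. Hence
$h(X)=0$. Every variable with dyadic probabilities is a function of such a string.
By monotonicity and continuity, $h=0$.

(b) Let $S_N$ be uniform on $N!$ points. A list $\alpha$ with a rational joint
distribution can be realized by functions of $S_N$ for all large $N$. Any two
realizations differ by a permutation of the points. So
$J_N(\alpha)=I_\cap(S_N:\alpha)$ depends only on the distribution of $\alpha$, and
$J_N(X)=h(X)$. For lists with at most four entries we have
$0\le J_N(X_1;\beta)\le h(X_1)$. There are countably many rational distributions, so
$J_N$ converges on all of them along a subsequence. The limit $J$ inherits the
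properties used in~(a).

Let $X$ and $Y$ be independent, and let $a$ and $b$ be common denominators of their
respective probabilities. If $ab$ divides $N!$, write $S_N=\hat X\hat Y$, where
$\hat X$ and $\hat Y$ are independent and uniform on $a$ and $N!/a$ points. We can
realize $X\preceq\hat X$ and $Y\preceq\hat Y$. By \ax{IId},
$J_N(X;Y)\le I_\cap(\hat X\hat Y:\hat X;\hat Y)=0$. The proof of (a) now gives $h=0$,
and $D(S:X)\le h(X)$ gives $D=0$.

(c) The same limit $J$ can now be taken for lists of all lengths, and it satisfies
\ax{LP} on rational distributions. Two different binary partitions have constant
meet. By Corollary~\ref{cor:zero} in its rational form, the sets $E_Z$ are pairwise
disjoint subsets of $E_X$, up to null sets.\qed
\end{proof}

Part (b) applies, for example, to the informations based on total variation and on
the Hellinger distance, and to Sibson's informations of finite positive order. Part
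(c) needs no continuity. It shows that a uniform variable with $2m$ values must be
at least $\frac12\binom{2m}{m}$ times as large as a uniform bit. This rules out the
$\chi^2$-information, where the ratio is $2m-1$, and the maximal correlation, where
it is one.

The XOR example involves only three variables, whereas our proof needs four. In
part (a) this is unavoidable. Put $g(X)=H(X)$, $g(X;Y)=I(X:Y)$ and
\[
g(X;Y;W)=\max\{0,\ I(X:Y)-I(X:Y|W)\}.
\]

\begin{proposition}\label{prop:three}
For $k\le3$, let $J(X_1;\dots;X_k)=g(X_1;\dots;X_k)\cdot\min_iH(X_i)$. Then $J$
satisfies \ax{LP$_3$}, where longer lists are first reduced to their minimal entries.
The function $J(X)=H(X)^2$ is continuous, and $J(X;Y)=0$ if and only if $X$ and $Y$
are independent.
\end{proposition}
\begin{proof}
Only \ax{LP$_3$} requires an argument. Deleting an entry $XY$ in the presence of $X$
changes neither factor of $J$, so it suffices to consider antichains. Fix
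$X_1,X_2,X_3$, and write $H_A=H(X_A)$, $I_{ij}=I(X_i:X_j)$ and
$e_i=H(X_i|X_jX_k)$. Let $\kappa=I_{12}-I(X_1:X_2|X_3)$, which is symmetric in the
three indices, and let $\kappa^+$ and $\kappa^-$ be its positive and negative parts.
Consider the following points. A point lies in $E_A$ if $A$ contains one of the sets
in its label.
\begin{center}
\begin{tabular}{l|c@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c}
point\ &\ $1|2|3$ & $i|j$ & $i|jk$ & $i$ & $12|13|23$\\ \hline
mass\ &\ $\kappa^+$ & $I_{ij}-\kappa^+$ & $\kappa^-$ & $e_i$ & $-\kappa^-$
\end{tabular}
\end{center}
Only the last mass can be negative. These masses form a signed diagram for $g$. To
see this, note that the total mass is
$\sum I_{ij}-2\kappa+\sum e_i=H_{123}$. The set $E_{ij}$ omits only the point $k$.
This gives the right values for $ij$, for $ij|ik$ and for $12|13|23$, the last being
$H_{123}-\sum e_i\ge0$. The set $E_i\cap E_{jk}$ has mass
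$I_{ij}+I_{ik}-\kappa=I(X_i:X_jX_k)$, and $E_i$ has the additional mass $e_i$. The
values for $i|j$ and $1|2|3$ are immediate.

Now take the product with Lebesgue measure on $[0,H_{123})$. Put the point $(b,t)$
into the new set $E_A$ if $b$ lies in the old set $E_A$ and $t<H_A$. This is a signed
diagram for $J$. We must show that every region has nonnegative total mass. This is
clear if $\kappa\ge0$, so let $\kappa<0$.

Write $c$ for the point $12|13|23$. We may assume that $m=H_{23}$ is the smallest of
the three entropies $H_{ij}$. The following points lie in exactly the same sets as
$(c,t)$: the point $(2|13,t)$ if $t\ge H_2$, the point $(3|12,t)$ if $t\ge H_3$, and
the point $(2|3,t)$ if $t\ge\max\{H_2,H_3\}$. For $t\ge m$, the first of them cancels
the negative mass. For $t<m$, all points $(c,t)$ lie in a single region, whose mass
is at least
\[
-\kappa^-m+\kappa^-(m-H_2)+\kappa^-(m-H_3)+I_{23}\big(m-\max\{H_2,H_3\}\big).
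\]
We have $m-H_3=H(X_2|X_3)\ge I(X_1:X_2|X_3)\ge\kappa^-$, and likewise
$m-H_2\ge\kappa^-$. So the mass is at least
$\kappa^-(m-H_2-H_3+I_{23})=0$.\qed
\end{proof}

In the XOR example each bit now has size one and the system has size four. The term
$12|13|23$, which is negative in~\cite{BROJ}, equals one. The proposition concerns
three variables without a separate target, and it does not assert \ax{M} for lists of
four entries. We do not know whether part (b) of Theorem~\ref{thm:nogo} holds with
three sources.

\section{Continuous Measures and Shared Knowledge}
\label{sec:continuous}

By Theorem~\ref{thm:nogo}, independent variables must overlap in every nonzero
continuous Venn diagram. We now show that the overlap always arises from shared
knowledge, in the sense of~\eqref{eq:K}. The next theorem applies in particular to
all locally positive decompositions of the Shannon entropy.

\begin{theorem}\label{thm:shared}
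Suppose that $h(X)=J(X)$ is continuous and vanishes on constants. Then $J$ satisfies
\ax{LP} if and only if it is a pointwise limit of finite linear combinations of the
functions $K_\Sigma$ with nonnegative coefficients.
\end{theorem}
\begin{proof}
Property \ax{LP} is preserved by nonnegative combinations and by pointwise limits.
Conversely, assume \ax{LP}. By monotonicity and~\eqref{eq:drop},
\begin{equation}\label{eq:cont}
J(X;\beta)-J(X';\beta)\le J(XX';\beta)-J(X';\beta)\le h(XX')-h(X').
\end{equation}
Two close joint distributions can be coupled so that they rarely differ. Exchanging
the arguments one at a time, we see from~\eqref{eq:cont} that $J$ is continuous.

Fix $N$. Regard all partitions $\pi$ of $\{1,\dots,N\}$ as random variables under the
uniform distribution, and take a diagram for them. For almost every point, the family
$\mathcal U$ of those $\pi$ whose set contains the point is closed under refinement
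and omits the trivial partition. Hence there are numbers $c_{\mathcal U}\ge0$ such
that
\[
J(\pi_1;\dots;\pi_k)=\sum_{\mathcal U}c_{\mathcal U}\,
1\{\pi_1,\dots,\pi_k\in\mathcal U\}
\]
for all lists of partitions.

Given $X_1,\dots,X_k$, draw $\omega_1,\dots,\omega_N$, and let $\pi_i$ be the
partition of the indices $j$ according to the value $X_i(\omega_j)$. Then
$J(\pi_1;\dots;\pi_k)$ is the value of $J$ at the empirical distribution. By
continuity and the law of large numbers, as in Bernstein's approximation theorem,
\[
J(X_1;\dots;X_k)=\lim_{N\to\infty}\sum_{\mathcal U}c_{\mathcal U}
\Pr(\pi_1,\dots,\pi_k\in\mathcal U).
\]

Finally, let $\Sigma$ be the set of permutations whose partition into cycles is not in
$\mathcal U$. Agent $i$ fails to exclude $\sigma$ exactly when the cycles of $\sigma$
refine $\pi_i$. If $\pi_i\in\mathcal U$, then no such $\sigma$ is in $\Sigma$. If
$\pi_i\notin\mathcal U$, then a permutation whose cycles are the blocks of $\pi_i$
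lies in $\Sigma$ and is not excluded. So the probability above equals
$K_\Sigma(X_1;\dots;X_k)$.\qed
\end{proof}

The representation also tells us how much independent variables must share.

\begin{theorem}\label{thm:price}
Let $J$ satisfy \ax{LP}, and let $J(X)$ be continuous and vanish on constants. Let
$X$ and $X'$ be independent and uniform on $\{0,1\}^\ell$. Let $Y$ arise from $X$ by
flipping each bit independently with probability $q\in(0,\frac12)$. Then
\[
J(X;Y)\le J(X;X')^{\lambda}\,J(X)^{1-\lambda},\qquad\lambda=\frac q{1-q}.
\]
Already for $\ell=1$, no larger exponent $\lambda$ works for all such $J$.
\end{theorem}
\begin{proof}
For $J=K_\Sigma$, each agent succeeds if the observed $\ell N$ bits lie in one and the
same set $B$. Let $a$ be the density of $B$. Then $K_\Sigma(X)=a$ and
$K_\Sigma(X;X')=a^2$. By the small-set expansion theorem, a consequence of
hypercontractivity \cite[Section~9.5]{OD}, a uniform string and its $q$-noisy copy both
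lie in $B$ with probability at most $a^{1/(1-q)}$. This equals
$(a^2)^\lambda a^{1-\lambda}$, which is the claim for $K_\Sigma$. H\"older's inequality
extends it to nonnegative combinations, and Theorem~\ref{thm:shared} extends it to~$J$.

For optimality, take $N=2M$ and $t>0$. Let an agent succeed if some set of values
occurs at least $t\sqrt{M/2}$ times more often in the first half of the sample than in
the second. This condition is preserved by refinement and fails for constants, so it
defines a function $K_\Sigma$. Let $\ell=1$ and $M\to\infty$. By the central limit
theorem, $K_\Sigma(X)$ tends to $\Pr(|G|\ge t)$ and $K_\Sigma(X;Y)$ tends to
$\Pr(|G|\ge t,|G'|\ge t)$, where $G,G'$ are standard Gaussians with correlation
$1-2q$. As $t\to\infty$, the natural logarithms of these limits are asymptotic to
$-t^2/2$ and $-t^2/(2-2q)$. Since $K_\Sigma(X;X')=K_\Sigma(X)^2$, any admissible
exponent satisfies $1+\lambda\le1/(1-q)$.\qed
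\end{proof}

If $J(X)>0$, then $J(X;Y)$ tends to $J(X)$ as $q\to0$. So Theorem~\ref{thm:price} gives
an explicit positive lower bound on the overlap of two independent strings.

\section{Conclusions}

We have studied nonnegative decompositions without fixing how information is measured.
The conflict in the XOR example is partly a matter of units, since it disappears for
the squared entropy of three variables. For four variables the conflict returns for
every nonzero continuous unit, and replacing sets by subspaces does not remove it.

The reason is given by Theorem~\ref{thm:main}. Under the pigeonhole inequality,
variables can share something in only two ways: through common knowledge, or by a
coincidence in which independent noise can take part. If coincidences are forbidden,
then only variables with common knowledge overlap, and the measure is discontinuous or
zero. If a locally positive measure is continuous, then it is built from shared
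knowledge, and independent variables overlap. In this sense the distinction from game
theory that was drawn in~\cite{BROJ} is forced by the axioms.

Our results assume that shared information depends only on the joint distribution of
the variables involved, up to renaming. They say nothing about decompositions that use
additional structure, or in which the overlap of two variables depends on the rest of
the system. Two questions remain open within our setting. Does
Theorem~\ref{thm:nogo}(b) hold for three sources? And is there a representation like
Theorem~\ref{thm:shared} for targets that do not determine the sources?

\begin{thebibliography}{99}

\bibitem{WB} Williams, P.L., Beer, R.D.: Nonnegative decomposition of multivariate
information. arXiv:1004.2515 (2010)

\bibitem{BROJ} Bertschinger, N., Rauh, J., Olbrich, E., Jost, J.: Shared information --
new insights and problems in decomposing information in complex systems. In: Proc.\
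ECCS 2012, Springer (2013) 251--269. arXiv:1210.5902

\bibitem{Rauh} Rauh, J., Bertschinger, N., Olbrich, E., Jost, J.: Reconsidering unique
information: Towards a multivariate information decomposition. In: Proc.\ IEEE ISIT
(2014) 2232--2236

\bibitem{HSP} Harder, M., Salge, C., Polani, D.: Bivariate measure of redundant
information. Phys.\ Rev.\ E \textbf{87} (2013) 012130

\bibitem{Matthias} Matthias, P.H., Makkeh, A., Wibral, M., Gutknecht, A.J.: Novel
inconsistency results for partial information decomposition. arXiv:2512.16662 (2025)

\bibitem{Ince} Ince, R.A.A.: Measuring multivariate redundant information with pointwise
common change in surprisal. Entropy \textbf{19} (2017) 318

\bibitem{Gutknecht} Gutknecht, A.J.: Partial information decomposition when some sources
are known: A source chain rule and a no-go theorem. arXiv:2610.33743 (2026)

\bibitem{Lyu} Lyu, A., Clark, A., Raviv, N.: Structural impossibility of
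antichain-lattice partial information decomposition. arXiv:2604.03869 (2026)

\bibitem{Liardi} Liardi, A., Down, K.J.A., Blackburne, G., Neri, M., Mediano, P.A.M.: The
mathematical landscape of partial information decomposition: A comprehensive review of
properties and measures. arXiv:2603.06678 (2026)

\bibitem{Ellerman} Ellerman, D.: Information as distinctions: New foundations for
information theory. arXiv:1301.5607 (2013)

\bibitem{Mages} Mages, T., Anastasiadi, E., Rohner, C.: Non-negative decomposition of
multivariate information: From minimum to Blackwell-specific information. Entropy
\textbf{26} (2024) 424

\bibitem{Kolchinsky} Kolchinsky, A.: A novel approach to the partial information
decomposition. Entropy \textbf{24} (2022) 403

\bibitem{SF} Sevostianov, I., Feinerman, O.: Synergy as the failure of distributivity.
arXiv:2404.03455 (2024)

\bibitem{Aumann} Aumann, R.J.: Agreeing to disagree. Ann.\ Statist.\ \textbf{4} (1976)
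1236--1239

\bibitem{Rom} Romashchenko, A.E.: Pairs of words with nonmaterializable mutual
information. Probl.\ Inf.\ Transm.\ \textbf{36}(1) (2000)

\bibitem{MM} Makarychev, K., Makarychev, Y.: Conditionally independent random variables.
arXiv:cs/0510029 (2005)

\bibitem{GK} G\'acs, P., K\"orner, J.: Common information is far less than mutual
information. Probl.\ Control Inf.\ Theory \textbf{2} (1973) 149--162

\bibitem{Makkeh} Makkeh, A., Gutknecht, A.J., Wibral, M.: Introducing a differentiable
measure of pointwise shared information. Phys.\ Rev.\ E \textbf{103} (2021) 032149

\bibitem{ZY} Zhang, Z., Yeung, R.W.: On characterization of entropy function via
information inequalities. IEEE Trans.\ Inf.\ Theory \textbf{44} (1998) 1440--1452

\bibitem{Rosas} Rosas, F., Ntranos, V., Ellison, C.J., Pollin, S., Verhelst, M.:
Understanding interdependency through complex information sharing. Entropy \textbf{18}
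(2016) 38

\bibitem{Griffith} Griffith, V., Chong, E.K.P., James, R.G., Ellison, C.J., Crutchfield,
J.P.: Intersection information based on common randomness. Entropy \textbf{16} (2014)
1985--2000

\bibitem{OD} O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press
(2014)

\end{thebibliography}

\end{document}
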